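```latex
\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\La}{\Lambda}
\newcommand{\Fb}{\bar{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Algebraic Bounds for Averaging Isaacs Equations]{Algebraic Bounds for
Averaging Multi-Frequency Isaacs Equations, Applied to Degenerate Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an algebraic error bound for time averaging of second order Isaacs
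equations on $[0,1]\times\R^d$ with bounded data that are Lipschitz in the state.
Neither convexity nor uniform ellipticity is assumed. For sums of operators with
periods of order $\e$ the error is $O(\e^{1/(2d^2+14d+8)})$, whatever the ratios
of the periods. For stochastic games in which several frequencies share the same
controls, we get an algebraic bound when the frequencies are Diophantine and the
data are Lipschitz in the phases. The main tool is a Jensen--Ishii lemma in which
the test paraboloids touch on balls of polynomial size. It also gives an algebraic
rate for local, monotone, consistent schemes for autonomous degenerate Isaacs
equations. The exponents are not claimed to be optimal.
\end{abstract}

\maketitle

\section{Introduction}

The averaging method trades a rapidly oscillating system for an autonomous one,
and its quantitative theory asks what the trade costs. For a deterministic system
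with one controller and period $\e$, the cost on a unit time interval is $O(\e)$
(Plotnikov \cite{Pl}). Bright \cite{Br} obtained the same order for differential
inclusions given by a sum of periodic set-valued maps, with no arithmetic condition
on the periods. His proof takes moving averages of trajectories and rests on the
convexity of the relaxed problem. Here we bound the error when a second player
opposes the first and both may act on the noise, so that no convexity is left.

After a reversal of time, the value of such a game solves
\begin{equation}\label{eq:osc}
\partial_t u=F(t,x,Du,D^2u),\qquad u(0,\cdot)=g,
\end{equation}
in $[0,1]\times\R^d$, where $F$ is an Isaacs operator,
\begin{equation}\label{eq:isaacs}
F(t,x,p,X)=\sup_{\alpha}\inf_{\beta}
\Big\{\tfrac12\tr(\sigma\sigma^{T}X)+b\cdot p+f\Big\}.
\end{equation}
The coefficients $\sigma,b,f$ depend on $(t,x,\alpha,\beta)$ and oscillate rapidly
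in $t$. They and $g$ are bounded and Lipschitz in $x$, and $\sigma$ may degenerate
in any way. The averaged equation is
\begin{equation}\label{eq:avg}
\partial_t v=\Fb(x,Dv,D^2v),\qquad v(0,\cdot)=g,
\end{equation}
where $\Fb$ is the time average of $F$.

Throughout the paper
\[
\nu=d^2+7d+3 .
\]
Our main result, Theorem \ref{thm:main}, says that if
\begin{equation}\label{eq:gauge}
\Big|\int_s^t\big(F(r,x,p,X)-\Fb(x,p,X)\big)\,dr\Big|
\le\big(\Delta+\eta\,(t-s)\big)\big(1+|p|+\|X\|\big)
\end{equation}
for all $0\le s\le t\le1$ and all $x,p,X$, then
\[
\sup_{[0,1]\times\R^d}|u-v|\le C\big(\Delta^{1/(2\nu+2)}+\eta^{1/2}\big).
\]
The pair $(\Delta,\eta)$ plays the role of the gauge of Artstein \cite{Ar}, and it
is additive, like the estimates in \cite{Br}. For a sum of operators with periods
$\e T_1,\dots,\e T_m$ the error is therefore $O(\e^{1/(2\nu+2)})$. When several
frequencies share the same controls, $F$ need not be such a sum. In that case we
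obtain an algebraic bound for Diophantine frequencies and coefficients that are
Lipschitz in the phases. The exponent of $\eta$ is sharp. The exponent of $\Delta$
cannot exceed $1/2$, and we do not determine its best value.

The same argument gives an algebraic rate for the Lie--Trotter splitting of
autonomous Isaacs equations. It also shows that a monotone scheme for
\eqref{eq:avg}, with a stencil of parabolic radius $\delta$ and relative
consistency error $\theta$ on quadratic polynomials, has error
$O(\delta^{1/\nu}+\theta^{1/2})$ (Theorem \ref{thm:scheme}).

Convergence without a rate is classical in all of these problems; see Evans
\cite{Ev} and Alvarez and Bardi \cite{AB} for averaging, and Barles and Souganidis
\cite{BS} for schemes. Rates have been available in three main situations. For
first order equations one can double the variables; see Cannarsa and Mendico
\cite{CM} for singularly perturbed deterministic games. For convex second order
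equations one can mollify, following Krylov \cite{Kr1}; see also Barles and
Jakobsen \cite{BJ} and Jakobsen, Picarelli and Reisinger \cite{JPR}. For nonconvex
but uniformly elliptic equations, Caffarelli and Souganidis \cite{CS1,CS2} derived
rates from regularity theory, and Turanova \cite{Tu} and Krylov \cite{Kr2} proved
further results of this kind for schemes. There the exponent is not explicit and
depends on the ellipticity constants. For equations that are both nonconvex and
degenerate, the bounds we know of need one space dimension or an obstacle structure
(Jakobsen \cite{Ja1,Ja2}; Bonnans, Maroso and Zidani \cite{BMZ}). To our knowledge
no algebraic rate was known in the general case, either for averaging or for
schemes.

The difficulty lies in the comparison principle. The lemma of Jensen and Ishii
\cite{Je,CIL} produces ordered Hessians for a subsolution and a supersolution, but
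it does so through Alexandrov's theorem, which does not say on how large a ball the
corresponding paraboloids touch. An oscillating equation resembles its average only
on balls much larger than $\sqrt\e$. Our key lemma shows that an error $\gamma$ in
the Hessians buys a ball whose radius is a fixed power of $\gamma$. It involves no
equation, and its proof builds the Hessian one row at a time by a pigeonhole
argument.

Section \ref{sec:not} fixes the setting and collects standard facts. The key lemma
is proved in Section \ref{sec:key}. In Section \ref{sec:avg} we deduce a comparison
theorem at a positive scale, and from it the averaging bounds. Section
\ref{sec:app} treats games with shared controls and monotone schemes.

\section{Notation and Assumptions}\label{sec:not}

We write $B(x,r)$ for the open Euclidean ball, $B_r=B(0,r)$, and $|E|$ for Lebesgue
measure. The letters $A,X,Y$ denote symmetric matrices and $\|\cdot\|$ is the
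operator norm. We put
\[
M(p,X)=1+|p|+\|X\|,\qquad \langle x\rangle=(1+|x|^2)^{1/2},\qquad
Q_\delta(t,x)=[t-\delta^2,t]\times\overline{B}(x,\delta).
\]
The gradient and the Hessian of $\langle x\rangle$ have norm at most $1$.

A constant $K\ge1$ is fixed, and $g$ is bounded and $K$-Lipschitz. We use only the
following properties of the operators.

\begin{assumption}\label{ass}
For all values of the arguments:
\begin{enumerate}
\item $|F(t,x,0,0)|\le K$ and $|F(t,x,p,X)-F(t,x,q,Y)|\le K(|p-q|+\|X-Y\|)$.
\item $|F(t,x,p,X)-F(t,y,p,X)|\le K|x-y|\,M(p,X)$.
\item $F$ is nondecreasing in $X$, and
\[
F(t,x,p,X)-F(t,y,p,Y)\le K\big(\lambda|x-y|^2+(1+|p|)|x-y|\big)
\]
whenever $\lambda>0$ and $Xz\cdot z-Yz'\cdot z'\le\lambda|z-z'|^2$ for all
$z,z'\in\R^d$.
\item The time interval splits into finitely many subintervals, in the interior of
each of which $F$ is continuous, with a continuous extension to the endpoints.
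\end{enumerate}
\end{assumption}

\begin{rem}\label{rem:class}
Conditions (1)--(3) hold for \eqref{eq:isaacs}, and for the operator with $\sup$
and $\inf$ exchanged, when $\sigma,b,f$ are bounded and uniformly Lipschitz in $x$.
For (3), take $z,z'$ to be corresponding columns of $\sigma$ at $x$ and at $y$, and
sum over the columns. The conditions are preserved by time averages, by the
reflection $F\mapsto-F(t,x,-p,-X)$, and, with a larger $K$, by finite sums.
\end{rem}

A solution of \eqref{eq:osc} is a bounded continuous function that equals $g$ at
$t=0$ and is a viscosity solution in the interior of each of the subintervals in
(4). Existence and uniqueness follow from the standard theory \cite{CIL}. Since
\eqref{eq:avg} is autonomous, we regard $v$ as defined on $[0,3]\times\R^d$.

\begin{rem}\label{rem:classical}
Let $\psi$ be continuous on a compact cylinder and a classical supersolution in the
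interior of each subinterval. If $u\le\psi$ on the parabolic boundary, then
$u\le\psi$ in the cylinder. To see this, treat the subintervals $[t_1,t_2]$ in
turn, and note that $u-\psi-\mu/(t_2-t)$ has no interior maximum for $\mu>0$.
\end{rem}

The next lemma is standard, and we recall its proof.

\begin{lem}\label{lem:reg}
If $F$ and $\Fb$ satisfy Assumption \ref{ass}, there is $L=L(d,K)$ such that
\[
|u(t,x)-g(x)|\le L\sqrt t,\qquad
|v(t,x)-v(s,y)|\le L\big(|x-y|+|t-s|^{1/2}\big).
\]
\end{lem}

\begin{proof}
Let $\Gamma=8K+2$, $\lambda>0$ and $0<\mu<K/(2\lambda)$. Suppose that
\[
v(t,x)-v(t,y)-e^{\Gamma t}\big(\lambda|x-y|^2+K^2/\lambda\big)
-\mu\langle x\rangle-\mu/(3-t)
\]
has a positive maximum. As $K|x-y|\le\lambda|x-y|^2+K^2/\lambda$, it is attained
with $t>0$. The parabolic theorem on sums \cite[Theorem 8.3]{CIL} and condition
(3), with $6\lambda e^{\Gamma t}$ in place of $\lambda$, give
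\[
\Gamma e^{\Gamma t}\big(\lambda|x-y|^2+K^2/\lambda\big)
\le 8K\lambda e^{\Gamma t}|x-y|^2+K|x-y|+2K\mu .
\]
This forces $K^2/\lambda\le2K\mu$, a contradiction. Letting $\mu\to0$ and
optimizing in $\lambda$, we find that $v(t,\cdot)$ is Lipschitz with constant
$L_0=2Ke^{3\Gamma}$.

For $0<\rho\le2$ and a suitable $C=C(K)$, the function
\[
v(s,y)+L_0\big(|x-y|^2+\rho^2\big)^{1/2}+C(t-s)/\rho
\]
is a classical supersolution that lies above $v$ at time $s$ and for large $|x|$.
By Remark \ref{rem:classical} it lies above $v$ for $t\ge s$. Taking
$\rho=\sqrt{t-s}$ bounds $v(t,y)-v(s,y)$ from above, and the lower bound is
symmetric. The same barriers with $s=0$ apply to $u$.
\end{proof}

A function $w$ on a convex set is \emph{$\La$-semiconvex} if
$w+\frac\La2|\cdot|^2$ is convex. We call $p$ a \emph{subgradient} of $w$ at $x$ if
$w(x+z)\ge w(x)+p\cdot z-\frac\La2|z|^2$ throughout the domain. Subgradients exist
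at all interior points.

\begin{lem}\label{lem:grad}
Let $w$ be $\La$-semiconvex on $B(x_0,R)$, and suppose that
\[
w(x_0+z)\le w(x_0)+p\cdot z+\tfrac\La2|z|^2\qquad\text{for }|z|<R .
\]
Then $w$ is differentiable at $x_0$ and $Dw(x_0)=p$. If $|x-x_0|<R/2$, every
subgradient $p'$ at $x$ satisfies $|p'-p|\le5\La|x-x_0|$. In particular
$w(x)-p\cdot x$ is $5\La\rho$-Lipschitz on $B(x_0,\rho)$ for $\rho\le R/2$.
\end{lem}

\begin{proof}
Take $x_0=0$. The convex function $W(z)=w(z)-w(0)-p\cdot z+\frac\La2|z|^2$ vanishes
at $0$ and is at most $\La|z|^2$. Its only supporting slope at $0$ is therefore
$0$, so $0\le W\le\La|z|^2$. The vector $\xi=p'-p+\La x$ is a supporting slope of
$W$ at $x$. For $|z|=|x|$ we get $\xi\cdot z\le W(x+z)\le4\La|x|^2$, whence
$|\xi|\le4\La|x|$.
\end{proof}

\begin{cor}\label{cor:contact}
Let $w_1$ and $-w_2$ be $\La$-semiconvex on $B(x_0,R)$, and let $w_1-w_2$ attain
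its maximum at $x_0$. Then Lemma \ref{lem:grad} applies at $x_0$ to both $w_1$ and
$-w_2$, and $Dw_1(x_0)=Dw_2(x_0)$.
\end{cor}

\begin{proof}
If $-p$ is a subgradient of $-w_2$ at $x_0$, then
\[
w_1(x_0+z)-w_1(x_0)\le w_2(x_0+z)-w_2(x_0)\le p\cdot z+\tfrac\La2|z|^2 .
\]
The same reasoning applies to the pair $(-w_2,-w_1)$.
\end{proof}

\section{Key Lemma}\label{sec:key}

No equation appears in this section. The letters $u,v$ denote functions on a ball
of $\R^n$, and constants depend only on $n$.

\begin{lem}[Key lemma]\label{lem:key}
There is $c_n\in(0,\frac12]$ with the following property. Let $\La,r>0$ and
$0<\gamma\le1$. Suppose $u$ and $-v$ are $\La$-semiconvex on
$B(x_0,r)\subset\R^n$ and $u-v$ attains its maximum at $x_0$. Then there are points
$x,y\in B(x_0,r/2)$, vectors $p,p'$ and a symmetric matrix $A$ such that
\begin{align*}
u(x+z)&\le u(x)+p\cdot z+\tfrac12Az\cdot z+\gamma\La|z|^2,\\
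v(y+z)&\ge v(y)+p'\cdot z+\tfrac12Az\cdot z-\gamma\La|z|^2
\end{align*}
whenever $|z|\le c_n\gamma^{n(n+7)/2}\,r$.
\end{lem}

The hypothesis compares $u$ and $v$ at the same point, while the conclusion lets
their arguments move independently. The next lemma frees one coordinate, after a
common quadratic form has been subtracted. We write $z=(t,w)\in\R\times\R^{n-1}$ and
$e=(1,0)$.

\begin{lem}\label{lem:row}
There are $c\in(0,\frac1{100}]$ and $C_*\ge1$ with the following property. Let
$0<\kappa\le1$ and $\rho=c\kappa^{n+2}$. Suppose $u$ and $-v$ are $1$-semiconvex on
$B_1$ and $u-v$ attains its maximum at $0$. Then there are points
$\hat x,\hat y\in B_{1/4}$, at which $u$ and $v$ respectively are differentiable,
and a quadratic form $P(t,w)$, affine in $w$ for each $t$, such that
\begin{align*}
U(z)&=u(\hat x+z)-u(\hat x)-Du(\hat x)\cdot z-P(z),\\
V(z)&=v(\hat y+z)-v(\hat y)-Dv(\hat y)\cdot z-P(z)
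\end{align*}
are $C_*\rho$-Lipschitz on $B_{2\rho}$ and satisfy
\begin{equation}\label{eq:row}
U(t,w)-V(t',w)\le\kappa|w|^2+3\kappa(t^2+t'^2)
\qquad\text{for }|t|,|t'|,|w|\le\rho .
\end{equation}
\end{lem}

\begin{proof}
By Corollary \ref{cor:contact} we may subtract constants and a common linear
function, and assume that $u(0)=v(0)=0$, that $u\le v$, and that $u$ is
$3$-Lipschitz on $B_{1/2}$. Put $h=10^{-4}\kappa$ and
$\varphi(z)=v(z)+\kappa|z|^2$. For $0\le s\le h$ let
\[
f_s(z)=u(z+se)-\varphi(z),\qquad z\in\overline B_{1/4}.
\]
Let $E_s$ be the set of points that maximize $f_s(z)-p\cdot z$ on
$\overline B_{1/4}$ for some $|p|\le h$. It is compact.

\emph{Step 1: the sets $E_s$ are large.} This is the argument of Jensen \cite{Je}.
If $z\in E_s$ corresponds to $p$, then
\[
-3h\le f_s(0)\le f_s(z)-p\cdot z\le4h-\kappa|z|^2 ,
\]
so $|z|<1/30$ and $B(z,1/5)\subset B_{1/4}$. Corollary \ref{cor:contact} applies on
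this ball, with $\La=3$, to $u(\cdot+se)$ and $\varphi+p\cdot(\,\cdot\,)$. Hence
\begin{equation}\label{eq:slope}
Du(z+se)=D\varphi(z)+p ,
\end{equation}
and Lemma \ref{lem:grad} applies, with $\La=3$ and $R=1/5$, to $u$ at $z+se$ and to
$-\varphi$ at $z$.

The function $f_s$ is $4$-semiconvex, and any two points of $E_s$ are less than
$1/10$ apart. By Lemma \ref{lem:grad}, the map $z\mapsto Df_s(z)=p$ is
$20$-Lipschitz on $E_s$. Its image is $\overline B_h$, so
$|E_s|\ge(h/20)^n|B_1|$.

\emph{Step 2: two of them meet.} Let $N=\lceil(20/h)^n\rceil$. The $N+1$ sets
$E_{jh/N}$, $0\le j\le N$, lie in $B_1$, and their measures add up to more than
$|B_1|$. So there are $s_1<s_2$ in $[0,h]$ and a point
$z_*\in E_{s_1}\cap E_{s_2}$ with
\[
\ell:=s_2-s_1\ge h/N\ge c'\kappa^{n+1},\qquad c'=c'(n)>0 .
\]
Let $p_1,p_2$ be the corresponding slopes, and set
\[
q=(p_2-p_1)/\ell,\qquad p(s)=p_1+(s-s_1)q .
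\]
Then $|p(s)|\le h$ on $[s_1,s_2]$. By \eqref{eq:slope} we have
$p_2-p_1=Du(z_*+s_2e)-Du(z_*+s_1e)$, so Lemma \ref{lem:grad} gives $|q|\le15$.

\emph{Step 3: maximizing over the shift.} Let $\chi$ be a polynomial with
$\chi'(s)=e\cdot(D\varphi(z_*)+p(s))$. Then $\chi''=q\cdot e$, and
$\chi'(s_i)=e\cdot Du(z_*+s_ie)$ for $i=1,2$ by \eqref{eq:slope}. On
$[s_1,s_2]\times\overline B_{1/4}$ define
\[
\Psi(s,z)=f_s(z)-p(s)\cdot(z-z_*)-\chi(s)+\kappa(s-s_1)(s_2-s),
\qquad \psi(s)=\max_z\Psi(s,z).
\]
Each $\Psi(\cdot,z)$ is $18$-semiconvex, and hence so is $\psi$. The choice of
$z_*$ and $\chi$ gives
\[
\psi(s_i)=\Psi(s_i,z_*),\qquad
\partial_s\Psi(s_1,z_*)=\kappa\ell,\qquad
\partial_s\Psi(s_2,z_*)=-\kappa\ell .
\]
With $k=\kappa\ell/18$ it follows that
\[
\psi(s_1+k)\ge\Psi(s_1+k,z_*)\ge\psi(s_1)+\kappa\ell k-9k^2=\psi(s_1)+9k^2,
\]
and likewise $\psi(s_2-k)\ge\psi(s_2)+9k^2$.

Let $(\hat s,\hat y)$ maximize $\Psi$. Then $\psi(\hat s)\ge\psi(s_i)+9k^2$ for
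$i=1,2$, so $\hat s$ is an interior maximum of $\psi$. Semiconvexity now gives
$\psi(s_i)\ge\psi(\hat s)-9(s_i-\hat s)^2$. Therefore
\[
[\hat s-k,\hat s+k]\subset[s_1,s_2].
\]

\emph{Step 4: conclusion.} Put $\hat x=\hat y+\hat se$. Since
$\hat y\in E_{\hat s}$, both points lie in $B_{1/4}$, $u$ is differentiable at
$\hat x$, and $v$ is differentiable at $\hat y$. Thus $\Psi$ is differentiable at
its interior maximum $(\hat s,\hat y)$, with zero gradient. Define
\[
P(z)=(e\cdot z)(q\cdot z)-\tfrac12(q\cdot e)(e\cdot z)^2 .
\]
This form is affine in $w$ for fixed $t$, and
\[
P(z+se)-P(z)=s\,q\cdot z+\tfrac12(q\cdot e)s^2 .
\]
The right-hand side is the quadratic part of the polynomial
$p(s)\cdot(z-z_*)+\chi(s)$. As all linear terms cancel, for $|s|\le k$ and
$|z|<1/5$ we obtain
\[
0\ge\Psi(\hat s+s,\hat y+z)-\Psi(\hat s,\hat y)
=U(z+se)-V(z)-\kappa|z|^2-\kappa s^2 .
\]
Choose $c=\min\{c'/36,1/100\}$, so that $2\rho\le k$. Taking $z=(t',w)$ and
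$s=t-t'$ gives \eqref{eq:row}. The Lipschitz bound follows from $|q|\le15$ and from
Lemma \ref{lem:grad}, applied to $u$ at $\hat x$ and to $-\varphi$ at $\hat y$.
\end{proof}

The freed coordinate can now be eliminated, by maximizing over it in $U$ and
minimizing over it in $V$.

\begin{proof}[Proof of Lemma \ref{lem:key}]
We use induction on $n$, the case $n=0$ being trivial. Replacing $u$ by
$u(x_0+rz)/(\La r^2)$, and $v$ likewise, we may assume $x_0=0$ and $\La=r=1$. Apply
Lemma \ref{lem:row} with $\kappa=\gamma/4$, and put $r'=\kappa\rho/(8C_*)$. For
$w\in\R^{n-1}$ with $|w|<r'$ let
\[
\bar u(w)=\max_{|t|\le\rho}\big[U(t,w)-4\kappa t^2\big]-\kappa|w|^2,\qquad
\bar v(w)=\min_{|t|\le\rho}\big[V(t,w)+4\kappa t^2\big].
\]
By \eqref{eq:row} we have $\bar u\le\bar v$, while $\bar u(0)\ge0\ge\bar v(0)$. So
$\bar u-\bar v$ attains its maximum at $0$. Since $P$ is affine in $w$, the
functions $\bar u$ and $-\bar v$ are $2$-semiconvex.

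The extrema in $t$ are attained only in $[-\rho/2,\rho/2]$. Indeed,
\eqref{eq:row} gives $U(t,0)\le3\kappa t^2$, so a maximizer $t$ satisfies
\[
-C_*\rho r'\le U(0,w)\le U(t,w)-4\kappa t^2\le C_*\rho r'-\kappa t^2 ,
\]
that is, $t^2\le\rho^2/4$. Minimizers for $\bar v$ are treated in the same way,
using $V(t,0)\ge-3\kappa t^2$.

Apply the induction hypothesis to $\bar u,\bar v$, with $(2,r',\kappa)$ in place of
$(\La,r,\gamma)$. It yields points $w_1,w_2$, vectors $\bar p,\bar p'$ and a matrix
$\bar A$ for which the two inequalities hold up to the radius
\[
\rho'=c_{n-1}\kappa^{(n-1)(n+6)/2}\,r'\le\rho/2 .
\]
Let $t_1$ be a maximizer in the definition of $\bar u(w_1)$. For
$|(t,w)|\le\rho'$,
\begin{multline*}
U(t_1+t,w_1+w)-4\kappa(t_1+t)^2-\kappa|w_1+w|^2\\
\le\bar u(w_1+w)\le\bar u(w_1)+\bar p\cdot w+\tfrac12\bar Aw\cdot w+2\kappa|w|^2,
\end{multline*}
with equality throughout at $(t,w)=0$. Define $A$ by
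$\frac12Az\cdot z=P(z)+\frac12\bar Aw\cdot w$. The last display says that, on the
closed ball of radius $\rho'$ about $x=\hat x+(t_1,w_1)$, the function $u$ is
touched from above at $x$ by a polynomial with quadratic part
\[
\tfrac12Az\cdot z+4\kappa t^2+3\kappa|w|^2\le\tfrac12Az\cdot z+\gamma|z|^2 .
\]
Similarly, let $t_2$ be a minimizer for $\bar v(w_2)$. On a ball of the same
radius, $v$ is touched from below at $y=\hat y+(t_2,w_2)$ by a polynomial with
quadratic part
\[
\tfrac12Az\cdot z-4\kappa t^2-2\kappa|w|^2\ge\tfrac12Az\cdot z-\gamma|z|^2 .
\]
Both $x$ and $y$ lie in $B_{1/2}$. Finally, $r'$ is a constant multiple of
$\kappa^{n+3}$, and $(n-1)(n+6)/2+n+3=n(n+7)/2$.
\end{proof}

\section{Averaging Isaacs Equations}\label{sec:avg}

From now on $v$ again denotes the solution of \eqref{eq:avg}. We first compare it
with functions that satisfy the averaged equation only when tested on cylinders of
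a fixed size. The definition is a variant of the $\delta$-viscosity solutions of
Caffarelli and Souganidis \cite{CS2}.

\begin{defn}\label{def:delta}
Let $G\subset[0,1]\times\R^d$, $u:G\to\R$ and $(t_0,x_0)\in G$. Consider the
polynomials
\begin{equation}\label{eq:poly}
\phi(t,x)=\phi_0+a(t-t_0)+p\cdot(x-x_0)+\tfrac12X(x-x_0)\cdot(x-x_0)
\end{equation}
with $\phi_0=u(t_0,x_0)$. We call $u$ a \emph{$(\delta,\theta)$-solution at}
$(t_0,x_0)$ if, for each of them,
\begin{align*}
u\le\phi\ \text{ on }G\cap Q_\delta(t_0,x_0)
&\quad\Longrightarrow\quad a\le\Fb(x_0,p,X)+\theta M(p,X),\\
u\ge\phi\ \text{ on }G\cap Q_\delta(t_0,x_0)
&\quad\Longrightarrow\quad a\ge\Fb(x_0,p,X)-\theta M(p,X).
\end{align*}
\end{defn}

\begin{thm}\label{thm:comp}
Let $\Fb$ satisfy Assumption \ref{ass}. There are $\delta_0,C>0$, depending only on
$d$ and $K$, such that the following holds for $0<\delta,\theta\le\delta_0$. Let
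$G\subset[0,1]\times\R^d$ be closed and $\emptyset\ne G_0\subset G$. Let
$u:G\to\R$ be bounded, continuous, and a $(\delta,\theta)$-solution at every point
of $G\setminus G_0$. Then
\[
\sup_G|u-v|\le\sup_{G_0}|u-v|+C\big(\delta^{1/\nu}+\theta^{1/2}\big).
\]
\end{thm}

\begin{proof}
The outline is that of the usual comparison proof by sup and inf convolutions
\cite{CIL}, with Lemma \ref{lem:key} in place of Alexandrov's theorem. By the
reflection in Remark \ref{rem:class} it suffices to bound $u-v$ from above. Put
\[
\La=\min\big\{(c_d/(2\delta))^{1/\nu},\ \theta^{-1/2}\big\},
\quad\text{so that}\quad 2\delta\le c_d\La^{-\nu},\quad\theta\le\La^{-2}.
\]
We must show that $u-v\le\sup_{G_0}|u-v|+C/\La$. By taking $\delta_0$ small we may
assume that $\La$ is as large as needed, in terms of $d$ and $K$.

\emph{Step 1: convolutions.} Let $0<\mu\le1/\La$, and let $\tau,\kappa\in(0,1]$ be
chosen later. The constants in Steps 1--3 do not depend on these three numbers. On
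$H=[-\tau,2]\times\R^d$ set
\[
\tilde v(s,y)=v(s+\tau,y)+\kappa s+\mu\langle y\rangle .
\]
This function satisfies the estimate for $v$ in Lemma \ref{lem:reg} with constant
$L+2$. Give $\R^{1+d}$ the Euclidean norm $|(t,x)|_\La=(\La^2t^2+|x|^2)^{1/2}$, and
for $\omega\in\R^{1+d}$ define
\[
U(\omega)=\max_{\xi\in G}\Big[u(\xi)-\frac\La2|\xi-\omega|_\La^2\Big],\qquad
V(\omega)=\min_{\zeta\in H}\Big[\tilde v(\zeta)+\frac\La2|\zeta-\omega|_\La^2\Big].
\]
For this Euclidean structure $U$ and $-V$ are $\La$-semiconvex. If $\xi$ and
$\zeta$ are optimal at $\omega$, then $\La(\xi-\omega)$ and $\La(\zeta-\omega)$ are
subgradients of $U$ and $-V$ at $\omega$.

The function $U$ is bounded above and $V\to\infty$ at infinity, so $U-V$ attains
its maximum at some $\omega_0=(t_0,z_0)$. Let $\xi_0,\zeta_0$ be optimal there.
Corollary \ref{cor:contact} gives $\xi_0-\omega_0=\omega_0-\zeta_0$. Hence
\[
u(\xi_0)-\tilde v(\zeta_0)-\frac\La4|\xi_0-\zeta_0|_\La^2=(U-V)(\omega_0)
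\ge(U-V)(\xi_0)\ge u(\xi_0)-\tilde v(\xi_0).
\]
Thus $R=\La|\xi_0-\zeta_0|_\La$ satisfies $R^2\le4(L+2)(R+\sqrt R)$, and so
$R\le C$.

\emph{Step 2: the key lemma.} Apply Lemma \ref{lem:key} to $U(t_0,\cdot)$ and
$V(t_0,\cdot)$ at $z_0$, with $r=\La^{-3}$ and $\gamma=\La^{-2}$. The resulting
radius is $c_d\La^{-\nu}\ge2\delta$. We obtain points $\omega_i=(t_0,z_i)$,
$i=1,2$, within $\La^{-3}$ of $\omega_0$, such that for $|z|\le2\delta$
\begin{equation}\label{eq:touch}
\begin{aligned}
U(t_0,z_1+z)&\le U(\omega_1)+p\cdot z+\tfrac12Az\cdot z+|z|^2/\La,\\
V(t_0,z_2+z)&\ge V(\omega_2)+p'\cdot z+\tfrac12Az\cdot z-|z|^2/\La .
\end{aligned}
\end{equation}
The semiconvexity of $U$ and $-V$ forces $\|A\|\le\La+2/\La\le2\La$.

Let $\xi=(t,x)$ be optimal for $U(\omega_1)$, and $\zeta=(s,y)$ for $V(\omega_2)$.
Comparing \eqref{eq:touch} with the subgradient inequalities shows that
$p=\La(x-z_1)$ and $p'=\La(z_2-y)$. Put $a=\La^3(t-t_0)$ and $a'=\La^3(t_0-s)$. By
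Lemma \ref{lem:grad}, both $\xi-\omega_1$ and $\omega_2-\zeta$ are within
$5\La^{-3}$ of $\xi_0-\omega_0$ in the norm $|\cdot|_\La$. Together with $R\le C$
this gives
\begin{equation}\label{eq:close}
|a-a'|\le\frac{10}\La,\qquad |p-p'|\le\frac{10}{\La^2},\qquad |p|\le C,\qquad
|\xi-\zeta|_\La+|\xi-\zeta_0|_\La\le\frac{C_1}\La .
\end{equation}
We choose $\tau=2C_1\La^{-2}$. Then $|t-s|\le\tau/2$, so $\zeta$ is an interior
point of $H$.

\emph{Step 3: the point $\xi$ lies in $G_0$.} Set
\[
X=A-\frac{A^2}{3\La},\qquad Y=A+\frac{A^2}{3\La},\qquad T=I-\frac A{3\La}.
\]
Then $\|T\|\le2$ and $\|X\|\le4\La$. Since $\|A\|\le2\La$,
\[
TAT+\La(I-T)^2=A-\frac{5A^2}{9\La}+\frac{A^3}{9\La^2}\le X .
\]
For $\xi'=(t+h,x+z)\in G$ with $|z|\le\delta$, use the inequality
$u(\xi')\le U(\omega)+\frac\La2|\xi'-\omega|_\La^2$ with $\omega=(t_0,z_1+Tz)$. By
\eqref{eq:touch} we get
\begin{equation}\label{eq:testu}
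u(t+h,x+z)\le u(\xi)+ah+\tfrac12\La^3h^2+p\cdot z+\tfrac12Xz\cdot z+4|z|^2/\La .
\end{equation}
The same computation with $I+A/(3\La)$ in place of $T$ gives, for small $(h,z)$,
\begin{equation}\label{eq:testv}
\tilde v(s+h,y+z)\ge\tilde v(\zeta)+a'h-\tfrac12\La^3h^2+p'\cdot z
+\tfrac12Yz\cdot z-4|z|^2/\La .
\end{equation}

Suppose that $\xi\notin G_0$. For $-\delta^2\le h\le0$ we have
$\frac12\La^3h^2\le-h/\La$. So by \eqref{eq:testu}, Definition \ref{def:delta}
applies with the coefficients $(a-1/\La,\ p,\ X+8I/\La)$. Since
$\theta\le\La^{-2}$, we conclude that
\[
a\le\Fb(x,p,X)+C/\La .
\]
As $v$ is a viscosity supersolution, \eqref{eq:testv}, \eqref{eq:close} and
$\mu\le1/\La$ give
\[
a-\kappa\ge\Fb(y,p,Y)-C/\La .
\]
Moreover, for all $z,z'\in\R^d$,
\[
Xz\cdot z-Yz'\cdot z'=(Az+Az')\cdot(z-z')-\frac{|Az|^2+|Az'|^2}{3\La}
\le\frac{3\La}2|z-z'|^2 .
\]
Condition (3) and $|x-y|\le C_1/\La$ now yield $\Fb(x,p,X)-\Fb(y,p,Y)\le C/\La$.
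Hence $\kappa\le C_2/\La$ with $C_2=C_2(d,K)$. We choose $\kappa=2C_2/\La$, which
rules this out. Thus $\xi\in G_0$.

\emph{Step 4: conclusion.} The subgradient inequality for $U$ at $\omega_0$ gives
\[
U(\omega_0)\le U(\omega_1)+C/\La\le u(\xi)+C/\La .
\]
By \eqref{eq:close} and Lemma \ref{lem:reg},
\[
V(\omega_0)\ge\tilde v(\zeta_0)\ge\tilde v(\xi)-C/\La\ge v(\xi)-C'/\La .
\]
So every $\xi'=(t',x')\in G$ satisfies
\[
u(\xi')-\tilde v(\xi')\le(U-V)(\omega_0)\le\sup_{G_0}|u-v|+C/\La .
\]
Finally $\tilde v(\xi')\le v(\xi')+C/\La+\mu\langle x'\rangle$, and we let
$\mu\to0$.
\end{proof}

Next we check that the solution of the oscillating equation is a
$(\delta,\theta)$-solution of the averaged one. This is the perturbed test function
method of Evans \cite{Ev}, with the constants recorded.

\begin{lem}\label{lem:ptf}
Let $F$ and $\Fb$ satisfy Assumption \ref{ass} and \eqref{eq:gauge}, and let
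$0<\delta\le1$. Then the solution $u$ of \eqref{eq:osc} on $G=[0,1]\times\R^d$ is a
$(\delta,\theta)$-solution at every $(t_0,x_0)$ with $t_0>\delta^2$, where
\[
\theta=16K\big(\delta+\Delta/\delta^2+\eta\big).
\]
\end{lem}

\begin{proof}
By symmetry we consider only a polynomial \eqref{eq:poly} with
$\phi_0=u(t_0,x_0)$ and $u\le\phi$ on $Q_\delta(t_0,x_0)$. Write $M=M(p,X)$, and
suppose that $\Gamma:=a-\Fb(x_0,p,X)>\theta M$. Put
\[
J=(\Delta+\eta\delta^2)M,\qquad t_1=t_0-\frac{\delta^2}{8K},\qquad
\kappa=\frac J{\delta^2}+\frac\Gamma{16K},
\]
so that $\Gamma>16K(\delta M+J/\delta^2)$. On
$[t_1,t_0]\times\overline B(x_0,\delta)$ define
\[
\psi(t,x)=\phi(t,x)+\int_{t_1}^t\big(F(r,x_0,p,X)-\Fb(x_0,p,X)\big)dr
+\kappa|x-x_0|^2-\frac\Gamma2(t-t_1).
\]
By \eqref{eq:gauge} the integral is at most $J$ in absolute value. Since
$\kappa\delta^2=J+\frac\Gamma2(t_0-t_1)$, we have $\psi\ge\phi\ge u$ on the
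parabolic boundary. Conditions (1) and (2) give
\[
F(t,x,D\psi,D^2\psi)\le F(t,x_0,p,X)+4K(\delta M+\kappa)
\le F(t,x_0,p,X)+\frac\Gamma2=\partial_t\psi .
\]
So $u\le\psi$ in the cylinder, by Remark \ref{rem:classical}. At $(t_0,x_0)$,
however, $\psi-u\le J-\Gamma\delta^2/(16K)<0$.
\end{proof}

Combining the last two results gives the main theorem.

\begin{thm}\label{thm:main}
Let $F$ and $\Fb$ satisfy Assumption \ref{ass}, and let $g$ be bounded and
$K$-Lipschitz. If \eqref{eq:gauge} holds with $\Delta>0$ and $\eta\ge0$, then the
solutions of \eqref{eq:osc} and \eqref{eq:avg} satisfy
\[
\sup_{[0,1]\times\R^d}|u-v|\le C\big(\Delta^{1/(2\nu+2)}+\eta^{1/2}\big),
\qquad C=C(d,K).
\]
\end{thm}

\begin{proof}
Lemma \ref{lem:reg} gives $|u-v|\le2L\sqrt t$, so we may assume that $\Delta$ and
$\eta$ are small. Take $\delta=\Delta^{\nu/(2\nu+2)}$. Then
$\delta^{1/\nu}=\Delta^{1/(2\nu+2)}$, and in Lemma \ref{lem:ptf} we have
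$\theta\le C(\Delta^{1/(\nu+1)}+\eta)$. Apply Theorem \ref{thm:comp} with
$G_0=[0,\delta^2]\times\R^d$, where $|u-v|\le2L\delta$.
\end{proof}

The following corollary is the counterpart of the bound for sums of periodic
inclusions in \cite{Br}. It covers games in which each frequency has its own pair
of controls and its own noise, and, for $m=1$, general periodic games.

\begin{cor}\label{cor:sum}
Let $F(t,\cdot)=\sum_{j=1}^mF_j(t/\e,\cdot)$, where each $F_j$ has period $T_j$ in
time and satisfies Assumption \ref{ass} on a period. Let $\Fb$ be the sum of the
means $\Fb_j$. Then
\[
\sup_{[0,1]\times\R^d}|u-v|\le C\Big(\e\sum_{j=1}^mT_j\Big)^{1/(2\nu+2)},
\qquad C=C(d,K,m).
\]
\end{cor}

\begin{proof}
The difference $F_j(t/\e,\cdot)-\Fb_j$ is bounded by $2KM(p,X)$ and has zero
integral over each interval of length $\e T_j$. So \eqref{eq:gauge} holds with
$\Delta=2K\e\sum_jT_j$ and $\eta=0$.
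\end{proof}

\begin{cor}\label{cor:split}
Let $F_1,\dots,F_m$ be autonomous operators satisfying Assumption \ref{ass}, with
solution semigroups $S_1,\dots,S_m$. Let $v$ solve \eqref{eq:avg} with
$\Fb=F_1+\dots+F_m$. Then, for $h>0$ and integers $0\le n\le1/h$,
\[
\sup_{\R^d}\big|(S_m(h)\cdots S_1(h))^ng-v(nh,\cdot)\big|\le Ch^{1/(2\nu+2)},
\qquad C=C(d,K,m).
\]
\end{cor}

\begin{proof}
Split each interval $[ih,(i+1)h)$ into $m$ equal parts and let $F=mF_j$ on the
$j$th part. Then $u(nh,\cdot)=(S_m(h)\cdots S_1(h))^ng$, and \eqref{eq:gauge} holds
with $\Delta=2mKh$ and $\eta=0$.
\end{proof}

The deterministic order $O(\e)$ is lost as soon as noise is present.

\begin{example}\label{ex:lower}
Let $d=1$ and $g(x)=\min\{|x|,1\}$. The solution $w$ of
$\partial_tw=\partial_x^2w$ with this datum satisfies $w(t,0)\sim2\sqrt{t/\pi}$ as
$t\to0$. For $F=(1+\sin(2\pi t/\e))X$ we have $v=w$ and
$u(\e/2,0)=w(\e/2+\e/\pi,0)$. The error is thus at least a constant times
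$\sqrt\e$ for small $\e$, and the exponent of $\Delta$ in Theorem \ref{thm:main}
cannot exceed $1/2$. For $F=\eta X$ and $\Fb=0$, \eqref{eq:gauge} holds with every
$\Delta>0$, and the error at $(1,0)$ is $w(\eta,0)$. So the exponent of $\eta$ is
sharp.
\end{example}

\section{Application to Multi-Frequency Games and Monotone Schemes}\label{sec:app}

We now consider a game in which the same two controls act at all frequencies. The
state obeys
\[
dZ_s=b(\omega s/\e,Z_s,\alpha_s,\beta_s)\,ds
+\sigma(\omega s/\e,Z_s,\alpha_s,\beta_s)\,dW_s,\qquad Z_t=x,
\]
where $\omega\in\R^m$ and $W$ is a finite-dimensional Brownian motion. The player
choosing $\alpha$ maximizes, and the player choosing $\beta$ minimizes,
\[
\mathbb E\Big[\int_t^1f(\omega s/\e,Z_s,\alpha_s,\beta_s)\,ds+g(Z_1)\Big].
\]

\begin{assumption}\label{ass:game}
The control sets are compact metric spaces. The functions $b,\sigma,f$ of
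$(\vartheta,x,\alpha,\beta)$, where $\vartheta\in\mathbb T^m=\R^m/\mathbb Z^m$, are
bounded, uniformly continuous, and Lipschitz in $(\vartheta,x)$ uniformly in the
controls.
\end{assumption}

Define
\[
\mathcal F(\vartheta,x,p,X)=\max_\alpha\min_\beta
\Big\{\tfrac12\tr(\sigma\sigma^TX)+b\cdot p+f\Big\},\qquad
\Fb=\int_{\mathbb T^m}\mathcal F(\vartheta,\cdot)\,d\vartheta .
\]
Let $V_\e$ be the lower value of the game, defined through nonanticipating
strategies. Fleming and Souganidis \cite{FS} proved that, under Assumption
\ref{ass:game} and for bounded Lipschitz $g$, the function $u(t,x)=V_\e(1-t,x)$ is
the solution of \eqref{eq:osc} with $F(t,\cdot)=\mathcal F(\omega(1-t)/\e,\cdot)$.
The same holds for the upper value, with $\max$ and $\min$ exchanged.

\begin{thm}\label{thm:game}
Suppose Assumption \ref{ass:game} holds and
$|k\cdot\omega|\ge c_\omega|k|^{-\tau}$ for all $k\in\mathbb Z^m\setminus\{0\}$,
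with $c_\omega>0$ and $\tau\ge0$. Then for $0<\e\le1$,
\[
\sup_{(t,x)\in[0,1]\times\R^d}|V_\e(t,x)-v(1-t,x)|\le C\e^{1/(2(\nu+1+\tau+m))},
\]
with $C$ independent of $\e$. The same bound holds for the upper value and the
corresponding averaged equation.
\end{thm}

\begin{proof}
Fix $(x,p,X)$. The function $\Phi=\mathcal F(\cdot,x,p,X)/M(p,X)$ is bounded and
Lipschitz on $\mathbb T^m$, uniformly in $(x,p,X)$. For $R\ge1$, convolution with a
product of Jackson kernels gives a trigonometric polynomial $\Phi_R$ of degree at
most $CR$, with the same mean as $\Phi$, with coefficients bounded by $C$, and with
$|\Phi-\Phi_R|\le C/R$. It has at most $CR^m$ nonconstant modes. Along
$t\mapsto\omega(1-t)/\e$, the integral of each of them over any interval is at most
$C\e R^\tau$ in modulus. Hence \eqref{eq:gauge} holds with
$\Delta=C\e R^{\tau+m}$ and $\eta=C/R$. For $R=\e^{-1/(\nu+1+\tau+m)}$ we have
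$\Delta=CR^{-(\nu+1)}$, and Theorem \ref{thm:main} bounds the error by $CR^{-1/2}$.
\end{proof}

Once the oscillations are removed, the autonomous equation \eqref{eq:avg} remains
to be solved. Theorem \ref{thm:comp} also controls this step, for any $\Fb$
satisfying Assumption \ref{ass}.

Let $G\subset[0,1]\times\R^d$ be closed, for instance a grid, with
$G_0=G\cap\{t=0\}$ nonempty. A \emph{scheme of radius $\delta$} assigns to each
$\xi\in G\setminus G_0$ a functional $S(\xi,w)$ of the values of $w$ on
$G\cap Q_\delta(\xi)$. It may be explicit or implicit. It is \emph{monotone} if
$S(\xi,w)\ge S(\xi,w')$ whenever $w\le w'$ on this set and $w(\xi)=w'(\xi)$. It is
\emph{$\theta$-consistent} if, for every $\xi=(t_0,x_0)\in G\setminus G_0$ and
every polynomial \eqref{eq:poly}, with arbitrary $\phi_0$,
\[
\big|S(\xi,\phi)-a+\Fb(x_0,p,X)\big|\le\theta M(p,X).
\]

\begin{thm}\label{thm:scheme}
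Let $\Fb$ satisfy Assumption \ref{ass}, and let $g$ be bounded and $K$-Lipschitz.
Let $S$ be a monotone, $\theta$-consistent scheme of radius $\delta$, where
$0<\delta,\theta\le\delta_0(d,K)$. Suppose $w:G\to\R$ is bounded and continuous,
$w=g$ on $G_0$, and $S(\xi,w)=0$ for all $\xi\in G\setminus G_0$. Then
\[
\sup_G|w-v|\le C\big(\delta^{1/\nu}+\theta^{1/2}\big),\qquad C=C(d,K).
\]
\end{thm}

\begin{proof}
If $w\le\phi$ on $G\cap Q_\delta(\xi)$ with equality at $\xi\in G\setminus G_0$,
then
\[
0=S(\xi,w)\ge S(\xi,\phi)\ge a-\Fb(x_0,p,X)-\theta M(p,X).
\]
Touching from below is symmetric. So $w$ is a $(\delta,\theta)$-solution at every
point of $G\setminus G_0$, and Theorem \ref{thm:comp} applies.
\end{proof}

We close with a standard scheme that is monotone for every diffusion matrix.

\begin{example}
Let $\Fb$ have the form \eqref{eq:isaacs}, with $\sigma,b,f$ independent of time,
bounded, and uniformly Lipschitz in $x$. Let $G$ be the grid with step $h$ in time
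and in each space variable, and let $I_h$ denote multilinear interpolation in
space. Let $\zeta$ be a vector of independent symmetric signs. Define
$w(0,\cdot)=g$ and
\[
w(t,x)=\sup_\alpha\inf_\beta
\Big\{hf+\mathbb E\,(I_hw)\big(t-h,\ x+hb+\sqrt h\,\sigma\zeta\big)\Big\},
\]
with the coefficients evaluated at $(x,\alpha,\beta)$. This is the dynamic
programming equation of a game played on the grid, and its solution is bounded.

The difference of the two sides, divided by $h$, is a monotone scheme of radius
$C\sqrt h$. On a polynomial \eqref{eq:poly}, the interpolation error and the term
$\frac12h^2Xb\cdot b$ are both $O(h^2\|X\|)$, so the scheme is $Ch$-consistent. For
small $h$, Theorem \ref{thm:scheme} gives
\[
\sup_G|w-v|\le Ch^{1/(2d^2+14d+6)} .
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{AB} O. Alvarez and M. Bardi, Singular perturbations of nonlinear
degenerate parabolic PDEs: a general convergence result, \emph{Arch. Ration. Mech.
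Anal.} 170 (2003), 17--61.

\bibitem{Ar} Z. Artstein, Averaging of time-varying differential equations
revisited, \emph{J. Differential Equations} 243 (2007), 146--167.

\bibitem{BJ} G. Barles and E. R. Jakobsen, Error bounds for monotone approximation
schemes for parabolic Hamilton--Jacobi--Bellman equations, \emph{Math. Comp.} 76
(2007), 1861--1893.

\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes
for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991),
271--283.

\bibitem{BMZ} J. F. Bonnans, S. Maroso and H. Zidani, Error estimates for
stochastic differential games: the adverse stopping case, \emph{IMA J. Numer.
Anal.} 26 (2006), 188--212.

\bibitem{Br} I. Bright, Tight bounds for averaging multi-frequency differential
inclusions, applied to control systems, arXiv:1402.6750 (2014).

\bibitem{CS1} L. A. Caffarelli and P. E. Souganidis, A rate of convergence for
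monotone finite difference approximations to fully nonlinear, uniformly elliptic
PDEs, \emph{Comm. Pure Appl. Math.} 61 (2008), 1--17.

\bibitem{CS2} L. A. Caffarelli and P. E. Souganidis, Rates of convergence for the
homogenization of fully nonlinear uniformly elliptic pde in random media,
\em
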